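\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nu}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\X}{\bm{X}}
\newcommand{\Tt}{\bm{\widetilde{\Theta}}}
\newcommand{\Th}{\bm{\widehat{\Theta}}}
\newcommand{\Dh}{\bm{\widehat{\Delta}}}

\title{Robust Pure Quaternion Matrix Completion without Peeling: A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
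In this paper, we give a short proof of the error bounds of Chen and Ng for completing an approximately low-rank pure quaternion matrix from clean or corrupted samples. Subtracting a multiple of the nuclear norm from the sampling error produces a non-negative supremum whose expectation is polynomially small. Restricted strong convexity then follows from Markov's inequality, with no peeling, covering, localization or concentration inequality for suprema. A classical singular value inequality completes the argument without subspace decompositions or case distinctions. The estimators and the tuning parameter are unchanged. The resulting bounds have explicit constants, need one assumption fewer, and depend more mildly on the cross-channel weight.
\end{abstract}

\section{Introduction}
\label{section1}

A color image can be stored as a pure quaternion matrix, with one imaginary component for each channel. Inpainting then amounts to recovering a nearly low-rank matrix from some of its entries. Chen and Ng \cite{chen} analyzed two nuclear norm estimators for this problem, one for exact observations and one, with a weighted quadratic loss, for Gaussian noise that may be correlated across channels. Their main results, Theorems 1 and 2 of \cite{chen}, bound the mean square error when the entries are bounded and the singular values lie in an $\ell_q$ ball, $0\le q<1$.

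The difficult step in such results is restricted strong convexity (RSC): the error on the sampled entries must control the error on all entries, uniformly over the possible error matrices. Negahban and Wainwright \cite{negahban} proved RSC for real matrices by covering and peeling. Klopp \cite{klopp} removed the covering. Her proof divides a constraint set into shells, bounds an expected supremum on each shell by symmetrization and contraction, applies a concentration inequality to that supremum, and sums over the shells. This is the route taken in \cite{chen,hamidi}. The textbook proof in \cite[Chapter 10]{wainwright} peels by the max norm and the nuclear norm instead. Peeling remains in use in recent work such as \cite{liu,wang}.

We show that neither the shells nor the concentration step is needed. Our contributions are as follows:
\begin{itemize}
\item We prove RSC by computing one expectation and applying Markov's inequality (Lemma \ref{lemma4}). The statement holds for all pure quaternion matrices, and involves neither the weight nor the low-rankness parameters.
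\item We deduce both theorems of \cite{chen} in a few lines each. Their assumption $\rho\gtrsim(d_1d_2)^{q/2}$ is dropped, and their factor $\|\bm W\|_\infty/\lambda_{\min}(\bm W)^3$ improves to $1/\lambda_{\min}(\bm W)$.
\end{itemize}

The tools we use have well-known origins. Localizing a process by a negative term inside the supremum is the idea of offset Rademacher complexity \cite{liang}, where that term is quadratic. Lemma \ref{lemma3} merges symmetrization with the contraction principle \cite{ledoux}, in the form with an additive term used by Meir and Zhang \cite{meir}. Its proof exchanges one sample with an independent copy, as in stability analysis \cite{bousquet}. Lemma \ref{lemma2} is an instance of the Ahlswede--Winter method \cite{ahlswede}. Oymak, Mohan, Fazel and Hassibi \cite{oymak} used Mirsky's inequality \cite{mirsky} to simplify recovery conditions for low-rank matrices, and we use it for the same purpose. The passage to complex adjoints and the separation of channels are taken from \cite{chen}. What we have not seen elsewhere is the observation that a nuclear norm offset makes the first moment small enough to give RSC directly.

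Section \ref{section2} fixes notation and states three tools. Section \ref{section3} contains the error bounds and a comparison with earlier proofs, and Section \ref{section4} concludes. Every lemma and theorem is proved in Appendices \ref{appendixA} and \ref{appendixB}.

\section{Preliminaries and Notations}
\label{section2}

Write $\mathbb Q$ for the quaternions and $\mathbb Q_{\mathrm{pure}}\cong\mathbb R^3$ for those with zero real part. The subset $\mathbb Q_{\mathrm{pix}}\subset\mathbb Q_{\mathrm{pure}}$ consists of the elements with non-negative components. For $\A\in\mathbb Q^{d_1\times d_2}$ and $\vartheta\in\{\ii,\jj,\kk\}$, the real matrix $[\A]_\vartheta$ is the $\vartheta$-component of $\A$. We put $\langle\A,\B\rangle=\Tr(\A^*\B)$. Given the sample size $n$, we abbreviate
\[
d=d_1+d_2,\qquad m=\min\{d_1,d_2\},\qquad \eta=\sqrt{\frac{\log d}{nm}}.
\]

Each $\A$ has a singular value decomposition with singular values $\sigma_1(\A)\ge\dots\ge\sigma_m(\A)\ge0$ \cite{zhang}. Their $\ell_1$, $\ell_2$ and $\ell_\infty$ norms are $\|\A\|_\nuc$, $\|\A\|_\F$ and $\|\A\|_\op$. As usual, $\|\A\|_\F^2$ is also the sum of the squared magnitudes of the entries. The largest magnitude of an entry is $\|\A\|_\infty$. For $\A=\A_1+\A_2\jj$ with complex $\A_1,\A_2$, define
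\[
[\A]_{\mathbb C}=\begin{bmatrix}\A_1&\A_2\\-\overline{\A_2}&\overline{\A_1}\end{bmatrix},
\qquad
\mathcal H(\A)=\begin{bmatrix}\bm 0&[\A]_{\mathbb C}\\ [\A]_{\mathbb C}^*&\bm 0\end{bmatrix}\in\mathbb C^{2d\times 2d}.
\]
The complex adjoint $[\,\cdot\,]_{\mathbb C}$ is $\mathbb R$-linear and respects products and conjugate transposes \cite{zhang}, so it repeats each singular value twice. Hence the spectrum of the Hermitian matrix $\mathcal H(\A)$ consists of $\pm\sigma_i(\A)$, each twice, and $2|d_1-d_2|$ further zeros.

We quote three textbook facts about complex matrices \cite{bhatia}. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order.
\begin{itemize}
\item Trace duality: $|\Tr(\bm P^*\bm Q)|\le\|\bm P\|_\op\|\bm Q\|_\nuc$.
\item Weyl monotonicity: if $\bm P\preceq\bm Q$ are Hermitian, then $\lambda_j(\bm P)\le\lambda_j(\bm Q)$ for all $j$.
\item Golden--Thompson: $\Tr e^{\bm P+\bm Q}\le\Tr(e^{\bm P}e^{\bm Q})$ for Hermitian $\bm P,\bm Q$.
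\end{itemize}

The first lemma contains all the linear algebra we need. Its second part is a rearrangement of Mirsky's inequality.

\begin{lemma}\label{lemma1}
Let $\A,\B\in\mathbb Q^{d_1\times d_2}$ and $\vartheta\in\{\ii,\jj,\kk\}$. Then

\noindent(1) $\mathrm{Re}\langle\A,\B\rangle\le\|\A\|_\op\|\B\|_\nuc$ and $\|[\A]_\vartheta\|_\nuc\le\|\A\|_\nuc$;

\noindent(2) $\|\A\|_\nuc+\|\B\|_\nuc-\|\A+\B\|_\nuc\le2\sum_{i}\min\{\sigma_i(\A),\sigma_i(\B)\}$.
\end{lemma}

Throughout, $\X,\X_1,\dots,\X_n$ are independent and uniform on the $d_1d_2$ matrix units $e_ie_j^T$. We write $\A(\X)=\langle\X,\A\rangle$ for the entry of $\A$ selected by $\X$, and we assume
\begin{equation}\label{2.1}
40\,m\log d\le n<d_1d_2 .
\end{equation}
A random sign is a variable uniform on $\{-1,1\}$. One operator norm bound serves for both the noise and the sampling.

\begin{lemma}\label{lemma2}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ and independent of $\X_1,\dots,\X_n$. Suppose they are either random signs or centered Gaussian pure quaternions, and let $v=(\E|\xi_1|^2)^{1/2}>0$. Then for $0<t\le4$,
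\begin{equation}\label{2.2}
\Prob\Big[\Big\|\frac1n\sum_{k=1}^n\xi_k\X_k\Big\|_\op>tv\eta\Big]\le2d^{\,1-7t^2/16}.
\end{equation}
\end{lemma}

The last tool replaces one centered quadratic term by a linear term. Let $\mathcal K=[-1,1]^{d_1\times d_2}$. For a real matrix $\A$, put
\[
f_{\A}(\X)=\frac{\|\A\|_\F^2}{d_1d_2}-\A(\X)^2 .
\]

\begin{lemma}\label{lemma3}
Let $h:\mathcal K\to\mathbb R$ be continuous and let $\zeta$ be a random sign independent of $\X$. Then
\begin{equation}\label{2.3}
\E\max_{\A\in\mathcal K}\big\{h(\A)+f_{\A}(\X)\big\}\le\E\max_{\A\in\mathcal K}\big\{h(\A)+4\zeta\A(\X)\big\}.
\end{equation}
\end{lemma}

\section{Main results}
\label{section3}

We recall the setting of \cite{chen}. The unknown image $\Tt\in\mathbb Q_{\mathrm{pix}}^{d_1\times d_2}$ satisfies
\begin{equation}\label{3.1}
\sum_{i=1}^m\sigma_i(\Tt)^q\le\rho
\end{equation}
for some $0\le q<1$. For $q=0$, this means that its rank is at most $\rho$.

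In the \emph{clean model}, $Y_k=\Tt(\X_k)$ and $\|\Tt\|_\infty\le\alpha$. The estimator is
\begin{equation}\label{3.2}
\Th\in\mathop{\arg\min}_{\bm\Theta\in\mathbb Q_{\mathrm{pix}}^{d_1\times d_2}}\|\bm\Theta\|_\nuc
\quad\text{s.t.}\quad\|\bm\Theta\|_\infty\le\alpha,\quad\bm\Theta(\X_k)=Y_k\ \ (1\le k\le n).
\end{equation}

In the \emph{corrupted model}, $Y_k=\Tt(\X_k)+\bm\epsilon_k$. The pure quaternions $\bm\epsilon_k\sim\mathcal N(0,\bm\Sigma_c)$ are i.i.d.\ and independent of the sampling, and $\bm\Sigma_c$ is positive definite. A positive definite weight $\bm W\in\mathbb R^{3\times3}$ with $\Tr\bm W=3$ acts on $\mathbb Q_{\mathrm{pure}}\cong\mathbb R^3$ and defines $|\bm a|_{\mathrm w}^2=\bm a^T\bm W\bm a$. Let $\|\A\|_{\mathrm w,\infty}=\max_{i,j}|\bm a_{ij}|_{\mathrm w}$ and assume $\|\Tt\|_{\mathrm w,\infty}\le\alpha$. The estimator is
\begin{equation}\label{3.3}
\Th\in\mathop{\arg\min}_{\bm\Theta\in\mathbb Q_{\mathrm{pix}}^{d_1\times d_2}}
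\frac1{2n}\sum_{k=1}^n|Y_k-\bm\Theta(\X_k)|_{\mathrm w}^2+\lambda\|\bm\Theta\|_\nuc
\quad\text{s.t.}\quad\|\bm\Theta\|_{\mathrm w,\infty}\le\alpha,
\end{equation}
where, for any fixed $C_1>1$,
\begin{equation}\label{3.4}
\lambda=2C_1\eta\sqrt{\Tr(\bm W\bm\Sigma_c\bm W)}.
\end{equation}

\subsection{Error Bound}

Let $\mathcal F(\A)=\frac1n\sum_{k=1}^n|\A(\X_k)|^2$. We use RSC in the following form. An inequality for real matrices with the same product of norms, and an additional additive term, appears in \cite[Chapter 10]{wainwright}.

\begin{lemma}\label{lemma4}
Assume \eqref{2.1}. With probability at least $1-d^{-4}$, every $\A\in\mathbb Q_{\mathrm{pure}}^{d_1\times d_2}$ satisfies
\begin{equation}\label{3.5}
\frac{\|\A\|_\F^2}{d_1d_2}\le\mathcal F(\A)+96\,\eta\,\|\A\|_\infty\|\A\|_\nuc .
\end{equation}
\end{lemma}

The proof considers the maximum of $\sum_kf_{\A}(\X_k)-\mu\|\A\|_\nuc$ over the whole cube $\mathcal K$, for a suitable $\mu$. After Lemma \ref{lemma3} has made each summand linear, the maximum is exactly zero unless a random sign matrix has unusually large operator norm. The original maximum is therefore a non-negative variable with a very small mean.

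Let $\Dh=\Th-\Tt$. Low-rankness enters only through the number
\[
s=\sum_{i=1}^m\min\{\sigma_i(\Tt),\sigma_i(\Dh)\}.
\]
Lemma \ref{lemma1}(2), applied to $\Tt$ and $\Dh$, gives
\begin{equation}\label{3.6}
\|\Tt\|_\nuc-\|\Th\|_\nuc\le2s-\|\Dh\|_\nuc .
\end{equation}
Together with the optimality of $\Th$, this bounds both terms on the right of \eqref{3.5} by multiples of $s$. H\"older's inequality then gives the rate.

\begin{lemma}\label{lemma5}
Assume \eqref{3.1}. If $\|\Dh\|_\F^2/(d_1d_2)\le b\eta s$ for some $b\ge0$, then
\begin{equation}\label{3.7}
\frac{\|\Dh\|_\F^2}{d_1d_2}\le\frac{\rho}{(d_1d_2)^{q/2}}\left(b^2\,\frac{\max\{d_1,d_2\}\log(d_1+d_2)}{n}\right)^{1-q/2}.
\end{equation}
\end{lemma}

\begin{theorem}\label{theorem1}
In the clean model, assume \eqref{2.1} and \eqref{3.1}. With probability at least $1-d^{-4}$, every solution of \eqref{3.2} satisfies \eqref{3.7} with $b=384\alpha$.
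\end{theorem}

\begin{theorem}\label{theorem2}
In the corrupted model, assume \eqref{2.1} and \eqref{3.1}, and choose $\lambda$ by \eqref{3.4}. With probability at least $1-2d^{-3/4}-d^{-4}$, every solution of \eqref{3.3} satisfies \eqref{3.7} with
\begin{equation}\label{3.8}
b=\frac{384C_1}{C_1-1}\cdot\frac{\alpha}{\sqrt{\lambda_{\min}(\bm W)}}
+8C_1\frac{\sqrt{\Tr(\bm W\bm\Sigma_c\bm W)}}{\lambda_{\min}(\bm W)} .
\end{equation}
\end{theorem}

\begin{rem}
These statements imply Theorems 1 and 2 of \cite{chen}. Those theorems assume that $n<d_1d_2$ and that $\max\{d_1,d_2\}\log d/n$ is small, which gives \eqref{2.1}. They also assume $\rho\gtrsim(d_1d_2)^{q/2}$, which we do not use. They assert \eqref{3.7} up to a constant factor (with $C_1$ fixed), with $b^2$ replaced by
\[
\alpha^2\qquad\text{and}\qquad
\max\Big\{\frac{\|\bm W\|_\infty\alpha^2}{\lambda_{\min}(\bm W)^3},\ \frac{\Tr(\bm W\bm\Sigma_c\bm W)}{\lambda_{\min}(\bm W)^2}\Big\},
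\]
and with failure probabilities $2d^{-3/4}$ and $6d^{-3/4}$, respectively. Since $\Tr\bm W=3$, we have $\lambda_{\min}(\bm W)\le1\le\|\bm W\|_\infty$. So the square of \eqref{3.8} is at most the displayed maximum times a constant depending only on $C_1$.
\end{rem}

\subsection{Comparison with Existing Proofs}

The table lists the steps of the proof in \cite{chen} and what takes their place. The first four have counterparts in the real-valued analyses \cite{klopp,hamidi}, so the savings are not specific to quaternions.

\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.53\textwidth}|p{0.39\textwidth}}
Earlier step & Present proof\\\hline
Constraint set and peeling into shells & Not needed\\
Concentration of the supremum on each shell & One use of Markov's inequality\\
Singular subspaces and decomposability & Inequality \eqref{3.6}\\
Cases according to the size of the error & Not needed\\
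Thresholding the singular values when $q>0$ & H\"older's inequality\\
Symmetrization and contraction, both quoted & Lemma \ref{lemma3}, proved directly\\
Two matrix Bernstein inequalities, both quoted & Lemma \ref{lemma2}, from Golden--Thompson
\end{tabular}
\end{center}

Some earlier arguments avoid part of this machinery in other ways. The short analysis of \cite{klt} concerns a different estimator, in which the empirical quadratic term is replaced by its expectation, so RSC does not arise. In \cite{davenport}, Markov's inequality is applied to a high moment of a supremum over a fixed nuclear norm ball, which gives a rate of order $n^{-1/2}$. The homogeneity argument of \cite{lecue} replaces peeling by localization at critical radii, found from fixed point conditions and a sparsity equation. Its adaptation to bounded classes and matrix completion in \cite{alquier} again uses peeling. The present proof has no radius to choose.

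\section{Concluding Remarks}
\label{section4}

The error bounds of Chen and Ng follow from one operator norm estimate, one replacement inequality and one inequality for singular values. The same proof applies to real matrices, by using a single channel.

The first moment method has a cost. It gives a polynomially small failure probability in Lemma \ref{lemma4}, whereas concentration arguments can give exponential tails for RSC. This loses nothing in the theorems considered here, which allow a failure probability of order $d^{-3/4}$. We have also kept the factor $\log d$ of \cite{chen}. For real low-rank matrices, it is removed in \cite{liu} by sharper matrix concentration inequalities, under a stronger sample size condition.

\begin{thebibliography}{99}
\small

\bibitem{ahlswede}
{\sc R.~Ahlswede and A.~Winter}, {\em Strong converse for identification via quantum channels}, IEEE Trans. Inform. Theory, 48 (2002), pp.~569--579.

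\bibitem{alquier}
{\sc P.~Alquier, V.~Cottet, and G.~Lecu\'e}, {\em Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions}, arXiv:1702.01402, (2017).

\bibitem{bhatia}
{\sc R.~Bhatia}, {\em Matrix Analysis}, Springer, 1997.

\bibitem{bousquet}
{\sc O.~Bousquet and A.~Elisseeff}, {\em Stability and generalization}, J. Mach. Learn. Res., 2 (2002), pp.~499--526.

\bibitem{chen}
{\sc J.~Chen and M.~K. Ng}, {\em Color image inpainting via robust pure quaternion matrix completion: Error bound and weighted loss}, arXiv preprint, (2022).

\bibitem{davenport}
{\sc M.~A. Davenport, Y.~Plan, E.~van~den Berg, and M.~Wootters}, {\em 1-bit matrix completion}, Inf. Inference, 3 (2014), pp.~189--223.

\bibitem{hamidi}
{\sc N.~Hamidi and M.~Bayati}, {\em On low-rank trace regression under general sampling distribution}, J. Mach. Learn. Res., 23 (2022); arXiv:1904.08576.

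\bibitem{klopp}
{\sc O.~Klopp}, {\em Noisy low-rank matrix completion with general sampling distribution}, Bernoulli, 20 (2014), pp.~282--303.

\bibitem{klt}
{\sc V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov}, {\em Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion}, Ann. Statist., 39 (2011), pp.~2302--2329.

\bibitem{lecue}
{\sc G.~Lecu\'e and S.~Mendelson}, {\em Regularization and the small-ball method I: Sparse recovery}, Ann. Statist., 46 (2018), pp.~611--641.

\bibitem{ledoux}
{\sc M.~Ledoux and M.~Talagrand}, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem{liang}
{\sc T.~Liang, A.~Rakhlin, and K.~Sridharan}, {\em Learning with square loss: Localization through offset Rademacher complexity}, in Conference on Learning Theory, 2015; arXiv:1502.06134.

\bibitem{liu}
{\sc D.~Liu and H.~Weng}, {\em Sharp bounds for multiple models in matrix completion}, arXiv:2411.13199, (2024).

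\bibitem{meir}
{\sc R.~Meir and T.~Zhang}, {\em Generalization error bounds for Bayesian mixture algorithms}, J. Mach. Learn. Res., 4 (2003), pp.~839--860.

\bibitem{mirsky}
{\sc L.~Mirsky}, {\em Symmetric gauge functions and unitarily invariant norms}, Quart. J. Math., 11 (1960), pp.~50--59.

\bibitem{negahban}
{\sc S.~Negahban and M.~J. Wainwright}, {\em Restricted strong convexity and weighted matrix completion: Optimal bounds with noise}, J. Mach. Learn. Res., 13 (2012), pp.~1665--1697.

\bibitem{oymak}
{\sc S.~Oymak, K.~Mohan, M.~Fazel, and B.~Hassibi}, {\em A simplified approach to recovery conditions for low rank matrices}, arXiv:1103.1178, (2011).

\bibitem{wainwright}
{\sc M.~J. Wainwright}, {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}, Cambridge University Press, 2019.

\bibitem{wang}
{\sc J.~Wang and R.~K.~W. Wong}, {\em Low-rank distributional matrix completion}, arXiv:2606.04176, (2026).

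\bibitem{zhang}
{\sc F.~Zhang}, {\em Quaternions and matrices of quaternions}, Linear Algebra Appl., 251 (1997), pp.~21--57.

\end{thebibliography}

\appendix
\section{Proofs of Technical Tools}
\label{appendixA}

\noindent\textbf{Proof of Lemma \ref{lemma1}.}
\textbf{(1)} Trace duality gives
\[
\mathrm{Re}\langle\A,\B\rangle=\tfrac12\Tr([\A]_{\mathbb C}^*[\B]_{\mathbb C})\le\|\A\|_\op\|\B\|_\nuc .
\]
If $[\A]_\vartheta=\bm U\bm D\bm V^T$ is a thin real singular value decomposition, it follows that $\|[\A]_\vartheta\|_\nuc=\mathrm{Re}\langle\bm U\bm V^T\vartheta,\A\rangle\le\|\A\|_\nuc$.

\smallskip\noindent
\textbf{(2)} We include the standard argument. Put $\bm P=\mathcal H(\A)$ and $\bm Q=\mathcal H(-\B)$. Split $\bm P-\bm Q=\mathcal H(\A+\B)$ into its positive and negative parts, $\bm D_+-\bm D_-$. The matrix $\bm R=\bm P+\bm D_-=\bm Q+\bm D_+$ dominates both $\bm P$ and $\bm Q$. By Weyl monotonicity,
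\[
|\lambda_j(\bm P)-\lambda_j(\bm Q)|\le2\lambda_j(\bm R)-\lambda_j(\bm P)-\lambda_j(\bm Q).
\]
Summing over $j$ gives
\[
4\sum_i|\sigma_i(\A)-\sigma_i(\B)|\le\Tr(\bm D_++\bm D_-)=4\|\A+\B\|_\nuc .
\]
Now use $|x-y|=x+y-2\min\{x,y\}$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Lemma \ref{lemma2}.}
By scaling, assume $v=1$. In the Gaussian case, $|\xi_k|^2$ is a convex combination of squares of standard normal variables. Jensen's inequality gives $\E|\xi_k|^{2p}\le(2p-1)!!$ for all integers $p\ge1$, and this also holds for signs. Hence $\E\cosh(\theta|\xi_k|)\le e^{\theta^2/2}$ for all real $\theta$.

The matrix $\bm S_k=\mathcal H(\xi_k\X_k)$ has the same law as $-\bm S_k$. Moreover $\bm S_k^2=|\xi_k|^2\bm\Pi_k$, where
\[
\bm\Pi_k=\mathrm{diag}(\X_k\X_k^T,\ \X_k\X_k^T,\ \X_k^T\X_k,\ \X_k^T\X_k)
\]
is a projection with $\E\bm\Pi_k\preceq\bm I/m$. Take $\theta=tm\eta$, so that $\theta^2/2\le1/5$ by \eqref{2.1}. Since $e^x-1\le9x/8$ on $[0,1/5]$,
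\[
\E e^{\theta\bm S_k}=\bm I+\big(\E\cosh(\theta|\xi_k|)-1\big)\E\bm\Pi_k\preceq e^{9\theta^2/(16m)}\bm I .
\]
Using Golden--Thompson and independence to remove one summand at a time, we get
\[
\E\exp\Big(\theta\Big\|\sum_k\xi_k\X_k\Big\|_\op\Big)\le\E\Tr e^{\theta\sum_k\bm S_k}\le2d\,e^{9n\theta^2/(16m)}=2d^{\,1+9t^2/16}.
\]
As $\theta\cdot tn\eta=t^2\log d$, Markov's inequality gives \eqref{2.2}. \hfill$\square$

\bigskip\noindent\textbf{Proof of Lemma \ref{lemma3}.}
For each of the finitely many values of $\X$, fix a maximizer $\A_{\X}$ on the left of \eqref{2.3}. Let $\X'$ be an independent copy of $\X$, and put $\bm P=\A_{\X}$, $\bm Q=\A_{\X'}$. The left side of \eqref{2.3} equals
\begin{align*}
\E\big[h(\bm P)+\bm P(\X')^2-\bm P(\X)^2\big]
&=\E\Big[\frac{h(\bm P)+h(\bm Q)}2+\bm Q(\X)^2-\bm P(\X)^2\Big]\\
&\le\E\Big[\frac{h(\bm P)+h(\bm Q)}2+2|\bm Q(\X)-\bm P(\X)|\Big].
\end{align*}
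The equality holds because exchanging $\X$ and $\X'$ gives $\E h(\bm P)=\E h(\bm Q)$ and $\E\bm P(\X')^2=\E\bm Q(\X)^2$. The inequality holds because the entries lie in $[-1,1]$. The last bracket is at most
\[
\frac12\max_{\A\in\mathcal K}\{h(\A)+4\A(\X)\}+\frac12\max_{\A\in\mathcal K}\{h(\A)-4\A(\X)\}.
\]
To see this, insert whichever of $\bm P,\bm Q$ has the larger entry at $\X$ into the first maximum, and the other into the second. The expectation of this expression is the right side of \eqref{2.3}. \hfill$\square$

\section{Proofs of Main Results}
\label{appendixB}

\noindent\textbf{Proof of Lemma \ref{lemma4}.}
\textbf{I.} Put $\mu=16n\eta$ and
\[
Z=\max_{\A\in\mathcal K}\Big\{\sum_{k=1}^nf_{\A}(\X_k)-\mu\|\A\|_\nuc\Big\}.
\]
Taking $\A=\bm0$ shows that $Z\ge0$. Let $\zeta_1,\dots,\zeta_n$ be independent random signs, independent of the sampling. For $k=1,\dots,n$ in turn, condition on all variables with index other than $k$, and apply Lemma \ref{lemma3} with
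\[
h(\A)=\sum_{j<k}4\zeta_j\A(\X_j)+\sum_{j>k}f_{\A}(\X_j)-\mu\|\A\|_\nuc .
\]
With $\bm G=\sum_k\zeta_k\X_k$, this yields
\[
\E Z\le\E\max_{\A\in\mathcal K}\big\{4\langle\bm G,\A\rangle-\mu\|\A\|_\nuc\big\}.
\]
The last maximum never exceeds $4n$, and by trace duality it is zero when $\|\bm G\|_\op\le4n\eta$. Lemma \ref{lemma2} with $t=4$ therefore gives $\E Z\le8nd^{-6}$. By \eqref{2.1}, $n<d^2/4$ and $\mu\ge16\sqrt{40}\log d\ge2$. Thus
\[
\Prob[Z>\mu]\le\E Z/\mu\le d^{-4}.
\]

\noindent\textbf{II.} Suppose $Z\le\mu$. A real matrix $\A$ with $\|\A\|_\infty=1$ has $\|\A\|_\nuc\ge1$, so
\[
\frac{\|\A\|_\F^2}{d_1d_2}-\mathcal F(\A)=\frac1n\sum_{k=1}^nf_{\A}(\X_k)\le\frac\mu n\big(\|\A\|_\nuc+1\big)\le32\,\eta\,\|\A\|_\infty\|\A\|_\nuc .
\]
The first and last expressions are homogeneous of degree two, so the inequality between them holds for every real $\A$. For a pure quaternion matrix, add the inequalities for its three components. Since $\|[\A]_\vartheta\|_\infty\le\|\A\|_\infty$, Lemma \ref{lemma1}(1) gives \eqref{3.5}. \hfill$\square$

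\bigskip\noindent\textbf{Proof of Lemma \ref{lemma5}.}
We may assume $\Dh\ne\bm0$. Let $s_i=\min\{\sigma_i(\Tt),\sigma_i(\Dh)\}$. H\"older's inequality, over the indices with $s_i>0$, gives
\[
s\le\Big(\sum_is_i^q\Big)^{\frac1{2-q}}\Big(\sum_is_i^2\Big)^{\frac{1-q}{2-q}}\le\rho^{\frac1{2-q}}\big(\|\Dh\|_\F^2\big)^{\frac{1-q}{2-q}} .
\]
The hypothesis thus implies $\|\Dh\|_\F^2\le\rho\,(d_1d_2\,b\eta)^{2-q}$. This is \eqref{3.7}, because $d_1d_2\,\eta^2=\max\{d_1,d_2\}(\log d)/n$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{theorem1}.}
Both $\Th$ and $\Tt$ are feasible in \eqref{3.2}, so $\mathcal F(\Dh)=0$ and $\|\Dh\|_\infty\le2\alpha$. Optimality gives $\|\Th\|_\nuc\le\|\Tt\|_\nuc$, and then \eqref{3.6} gives $\|\Dh\|_\nuc\le2s$. On the event of Lemma \ref{lemma4}, we obtain $\|\Dh\|_\F^2/(d_1d_2)\le384\alpha\eta s$. Apply Lemma \ref{lemma5}. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{theorem2}.}
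Put
\[
w=\lambda_{\min}(\bm W),\qquad v=\sqrt{\Tr(\bm W\bm\Sigma_c\bm W)},\qquad\bm N=\frac1n\sum_{k=1}^n(\bm W\bm\epsilon_k)\X_k .
\]
Then $\E|\bm W\bm\epsilon_k|^2=v^2$ and $\lambda=2C_1v\eta$. By Lemma \ref{lemma2} with $t=2$ and Lemma \ref{lemma4}, both $\|\bm N\|_\op\le2v\eta$ and \eqref{3.5} hold with probability at least $1-2d^{-3/4}-d^{-4}$. We work on this event.

Compare the objective in \eqref{3.3} at $\Th$ and at the feasible point $\Tt$, and expand the squares. With Lemma \ref{lemma1}(1) and \eqref{3.6}, this gives
\begin{align*}
\frac w2\mathcal F(\Dh)\le\frac1{2n}\sum_{k=1}^n|\Dh(\X_k)|_{\mathrm w}^2
&\le\mathrm{Re}\langle\bm N,\Dh\rangle+\lambda\big(\|\Tt\|_\nuc-\|\Th\|_\nuc\big)\\
&\le2v\eta\big(2C_1s-(C_1-1)\|\Dh\|_\nuc\big).
\end{align*}
Since $\mathcal F(\Dh)$ and $\|\Dh\|_\nuc$ are both non-negative,
\[
\mathcal F(\Dh)\le\frac{8C_1v}{w}\,\eta s,\qquad\|\Dh\|_\nuc\le\frac{2C_1}{C_1-1}\,s .
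\]
Feasibility also gives $\|\Dh\|_\infty\le\|\Dh\|_{\mathrm w,\infty}/\sqrt w\le2\alpha/\sqrt w$. Substituting these three bounds into \eqref{3.5} yields $\|\Dh\|_\F^2/(d_1d_2)\le b\eta s$ with $b$ as in \eqref{3.8}. Apply Lemma \ref{lemma5}. \hfill$\square$

\end{document}
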